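\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\textsf{Congested Clique}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TO}{\tilde O}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}
\newenvironment{algbox}[1]
 {\begin{tcolorbox}[colback=gray!20,sharp corners]\textbf{#1}\par}
 {\end{tcolorbox}}

\title{MIS and Maximal Matching are Easy in the Congested Clique\\
on Graphs Excluding an Induced Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
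\maketitle

\begin{abstract}
The fastest known \CC{} algorithms for maximal independent set (MIS) and maximal matching (MM) take $O(\log\log\Delta)$ rounds on general graphs of maximum degree $\Delta$. Censor-Hillel, Even, Flin and Halld\'orsson asked on which graphs $O(1)$ rounds suffice, and showed that it is enough to exclude an induced star.

We prove that the star can be replaced by any forest. For every fixed forest $F$, both problems have randomized $O(1)$-round algorithms on graphs with no induced copy of $F$. The constant is $2^{O(|V(F)|)}$, and the algorithms use the unbounded local computation that the model allows. They perform all phases of degree reduction at once, using two structural properties that we establish for these graphs:
\begin{itemize}
\item the edges can be covered by clusters of constant radius and polylogarithmic overlap, and
\item there are at most $\poly(1/\rho)$ edge-disjoint induced matchings of size $\rho n$.
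\end{itemize}
Both properties fail whenever $F$ has a cycle. Thus forests are exactly the single forbidden induced subgraphs to which the method applies.
\end{abstract}

\section{Introduction}

In the \CC{}, each of the $n$ vertices of the input graph is a processor that initially knows its incident edges. In a round, every two processors can exchange $O(\log n)$ bits, and local computation is free. Minimum spanning trees \cite{JN18}, $(\Delta+1)$-colorings \cite{CFG19} and 2-ruling sets \cite{CKPU23} can all be found in $O(1)$ rounds. Maximal independent set (MIS) and maximal matching (MM) stand apart. Their complexity in general graphs has remained at $O(\log\log\Delta)$ \cite{GGK18,Kon18,BHH23}; see \cite{LLU26} for a recent account.

These algorithms work by \emph{degree reduction}. A phase samples a small part of the graph, solves it on one or several processors, and deletes the vertices that are settled. The degree then drops from $d$ to $d^{1-\Omega(1)}$. The phases are sequential because each one samples from the survivors of the previous one. For MIS in the semi-streaming model, this is unavoidable \cite{AKNS24}.

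Censor-Hillel, Even, Flin and Halld\'orsson \cite{CEFH25} began a study of the graphs on which the two problems are \emph{easy}, meaning solvable in $O(1)$ rounds. They showed that this holds if the average degree is $2^{O(\sqrt{\log n})}$, if the independence number is suitably small, or if the neighborhood independence number is $2^{O(\sqrt{\log n})}$. In each case, a few phases leave a sparse graph. They also showed that their bounds are the limit of the existing algorithms, and called for new ideas.

Call a graph \emph{$F$-free} if it has no induced subgraph isomorphic to $F$. Bounded neighborhood independence is the same as being $F$-free for a star $F$. This leads to the following question.
\begin{quote}
\emph{\textbf{Which} forbidden induced subgraphs make MIS and MM easy?}
\end{quote}

\paragraph{Our Results.}
We show that every forest does.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
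For every fixed forest $F$, there are randomized \CC{} algorithms that compute an MIS and an MM of any $F$-free graph in $O(1)$ rounds, w.h.p.
\end{theorem}
\end{tcolorbox}

The number of rounds is $2^{O(|V(F)|)}$ for large $n$, and the algorithms depend on $F$ only through its number of vertices. Some local steps use exhaustive search.

For a typical forest, earlier results do not apply to this class. If $F$ has an induced path on four vertices, the class contains $K_{n/2,n/2}$, where all three parameters of \cite{CEFH25} are linear in $n$. If $F$ has at least five vertices, it contains all complements of bipartite graphs, which are too numerous for the input to be reconstructed at one processor \cite{MPRT17}. If $F$ has a vertex of degree at least three, it contains all line graphs, where MIS has no $O(1)$-round \LOCAL{} algorithm \cite{KMW16}.

The proof rests on two structural results, which hold for every fixed forest $F$. The first is Theorem~\ref{thm:cover}.

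\begin{tcolorbox}
The edges of an $F$-free graph can be covered by clusters of constant radius, with each vertex in $\poly\log n$ clusters. Such a cover can be found w.h.p.\ in $O(1)$ rounds of communication between neighbors.
\end{tcolorbox}

\noindent The second, Theorem~\ref{thm:rs}, concerns the Ruzsa--Szemer\'edi problem.

\begin{tcolorbox}
An $n$-vertex $F$-free graph has at most $\poly(1/\rho)$ edge-disjoint induced matchings of size $\rho n$.
\end{tcolorbox}

Both statements are false for every $F$ that contains a cycle (Theorem~\ref{thm:hard}). This is a limit of the method and not a lower bound on rounds, and general graphs remain open. Also, since $F$ is fixed, Theorem~\ref{thm:main} contains the case of constant neighborhood independence but not the whole range $2^{O(\sqrt{\log n})}$ of \cite{CEFH25}.

\subsection{Technical Overview}

We do not try to show that degree reduction ends early. Instead, we determine in advance which edges the later phases will need, and then run all the phases together.

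\paragraph{Sparsifiers.}
When the degree has dropped to $d$, the survivors form an unknown set $U$ that induces maximum degree at most $d$. We look for one subgraph that contains all but $\rho dn$ edges of $G[U]$, for \emph{every} such $U$. The only obstacle to a sparse one is a large family of large induced matchings. We show that such a family forces every small tree as an induced subgraph. Hence $F$-free graphs have sparsifiers of degree about $d\cdot\poly(1/\rho)$, however dense they are.

\paragraph{Clusters.}
The construction of a sparsifier is sequential, so we run it inside clusters that fit on one processor. To form clusters, every vertex repeatedly adopts the labels of a few sampled neighbors with which it does not yet share a label. Suppose that an edge is still uncovered after many stages. Going \emph{backwards} through the stages, we grow an induced tree from this edge, one leaf per stage. The invariant is that no two vertices of the tree share a label.

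\paragraph{All phases at once.}
Even a sparsifier is too large for one processor. However, the phase at degree $d$ looks at only a $d^{-\Omega(1)}$ fraction of the vertices. For these vertices we can afford to replay all earlier phases with error $\rho=d^{-\varepsilon}$. So each phase sees the past at its own accuracy, and the work lies in showing that the errors do not multiply.

\noindent\textbf{MIS:} A vertex wrongly believed to be alive may be selected and then eliminate many others. We choose the accuracies so that each phase sees the past much more precisely than its own steps, which keeps this damage small.

\noindent\textbf{MM:} We simulate a greedy matching on nested random partitions of the vertices. The set of greedily matched vertices is stable under small changes, so errors only add up.

\paragraph{Cleaning up.}
The residual graph can still be dense, but it is \emph{thin}: for every $d\ge 2^{\sqrt{\log n}/\varepsilon}$, deleting $n/d^{\varepsilon}$ vertices brings its degree down to $d$, where $\varepsilon>0$ depends on $F$. The clusters let us find such deletion sets. A constant number of sampling rounds then leaves degree $2^{O(\sqrt{\log n})}$, where the algorithm of \cite{CEFH25} takes over.

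\subsection{Related Work}

\paragraph{Easy Graphs in the \CC.}
The closest work is \cite{CEFH25}. Earlier, Hegeman, Pemmaraju and Sardeshmukh \cite{HPS14} gave a constant-round MIS algorithm for threshold graphs of doubling metrics. Montealegre, Perez-Salazar, Rapaport and Todinca \cite{MPRT17} showed that any class with $2^{O(n\log n)}$ graphs on $n$ vertices can be reconstructed in two rounds. Unconditional lower bounds in this model face a barrier from circuit complexity \cite{DKO14}.

\paragraph{Degree Reduction.}
The effect of greedy MIS on a random sample was analyzed in \cite{ACG15,Kon18,GGK18}. Random vertex partitions for matching were used in \cite{CLM18}. The idea of analyzing them through the stability of greedy matching and the Efron--Stein inequality is due to Behnezhad, Hajiaghayi and Harris \cite{BHH23}. Our cleanup for MM is a form of filtering \cite{LMSV11}.

\paragraph{Induced Matchings and Covers.}
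Graphs made of many large induced matchings go back to Ruzsa and Szemer\'edi \cite{RS78}; see \cite{FLN02,FHS17} for matchings of linear size. Goel, Kapralov and Khanna \cite{GKK12} showed that these graphs govern the size of matching sparsifiers, and Lemma~\ref{lem:exist} follows that idea. The proof of Theorem~\ref{thm:rs} uses a simple form of dependent random choice \cite{FS11}. Our clusters are a variant of the sparse covers of Awerbuch and Peleg \cite{AP90}.

\paragraph{Excluding an Induced Forest.}
These classes are the subject of the Gy\'arf\'as--Sumner conjecture. They are sparse if a biclique is also excluded \cite{KP94,SSS23}, and they have independent sets of size $n^{1-o(1)}$ if a clique is also excluded \cite{NSS24}. Embedding a tree one leaf at a time is a standard tool in that literature. We assume no bound on cliques or bicliques.

\paragraph{Organisation of the Paper.}
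Section~\ref{sec:prelim} fixes notation and parameters. Section~\ref{sec:cover} constructs the clusters and Section~\ref{sec:sparse} the sparsifiers. The algorithms are in Section~\ref{sec:alg}. Section~\ref{sec:hard} treats forbidden graphs with a cycle.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph Theoretic Notation.}
The input is $G=(V,E)$ with $n=|V|$. For a graph $H$, we write $\Delta(H)$ for its maximum degree and $N_H[I]$ for the set consisting of $I$ and its neighbors in $H$. The \emph{residual graph} of an independent set $I$ is $G-N_G[I]$, and that of a matching $M$ is $G-V(M)$. In both cases it suffices to solve the problem on the residual graph. We regard deleted vertices as isolated, so that $n$ never changes. The lexicographically first MIS (LFMIS) is the output of the greedy algorithm that scans the vertices in order of identifiers.

Adding a vertex to $F$, adjacent to one vertex of each component, gives a tree $T$. Every $F$-free graph is $T$-free. From now on, $T$ is a fixed tree on $t\ge2$ vertices, $G$ is $T$-free, and $n$ is large in terms of $t$. Constants may depend on $t$, and $\TO(\cdot)$ hides powers of $\log n$. Logarithms are in base two. We put $\gamma=\lceil c\ln n\rceil$ for a sufficiently large constant $c$, and ``w.h.p.'' means with probability at least $1-1/n$. A word has $O(\log n)$ bits.

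\paragraph{Known Results.}
We use Lenzen's routing throughout, without further mention: if each processor sends and receives $O(n)$ words, all of them can be delivered in $O(1)$ rounds \cite{Len13}.

\begin{lemma}[\cite{GGK18,BHH23}; see {\cite[Section 3]{CEFH25}}]\label{lem:reduce}
For any constant $\delta\in(0,1)$, one can compute in $O(\log(2/\delta))$ rounds an independent set (a matching) whose residual graph has maximum degree at most $n^\delta$, w.h.p.
\end{lemma}

\begin{lemma}[{\cite[Section 3]{CEFH25}}]\label{lem:low}
For any constant $C\ge1$, MIS and MM can be solved in $O(\log(2C))$ rounds, w.h.p., on graphs of average degree at most $2^{C\sqrt{\log n}}$.
\end{lemma}

The next lemma is the standard analysis of greedy sampling \cite{ACG15,Kon18}, in the form that we need.

\begin{lemma}\label{lem:greedy}
Let $S$ contain each vertex of a graph $\Gamma$ independently at random, and let $I$ be the LFMIS of $\Gamma[S]$. Let $A$ be a fixed set whose vertices are each sampled with probability at least $p$. For every $s>0$,
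\[
\Pr\big[A\cap I=\emptyset\text{ and }|A\setminus N_\Gamma[I]|\ge s\big]\le(1-p)^s .
\]
\end{lemma}
\begin{proof}
Scan the vertices, and toss the coin of a vertex only if it has no neighbor in the current $I$. The coin of every vertex of $A\setminus N_\Gamma[I]$ is tossed. In the stated event, at least $s$ coins are tossed in $A$ and all of them fail.
\end{proof}

We also use the Efron--Stein inequality \cite{Ste86}. If $f$ is a function of independent random variables, and $f^{(w)}$ is its value after resampling the $w$-th variable, then $\Var f\le\frac12\sum_w\E(f-f^{(w)})^2$.

\subsection{Scales}\label{sec:scales}

Define
\[
b=2^t+3,\qquad a=b+1,\qquad \lambda_0=2^{\lceil\sqrt{\log n}\rceil},\qquad\lambda_{k+1}=\lambda_k^{\,a},\qquad D_k=\lambda_{k+2}.
\]
At scale $k$, degrees will be reduced to $D_k$ with relative error about $1/\lambda_k$. All $\lambda_k$ are powers of two, and any fixed power of $\log n$ is $\lambda_0^{o(1)}$.

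Let $\kappa$ be the largest index with $D_\kappa\le n^{1/(10t)}$, and put $\Delta=D_\kappa$. Then $\kappa=O(\log\log n)$ and $\Delta>n^{1/(10ta)}$. We begin by applying Lemma~\ref{lem:reduce}. The residual graph is still $T$-free, so in all algorithmic steps below we may assume that
\[
\Delta(G)\le\Delta\le n^{1/(10t)}.
\]

\section{Covering the Edges by Clusters}\label{sec:cover}

\begin{definition}
A \emph{cover} of \emph{radius} $r$ and \emph{overlap} $K$ gives each vertex $v$ a set $\Lambda(v)$ of at most $K$ \emph{labels}, which are vertices within distance $r$ of $v$, so that $\Lambda(u)\cap\Lambda(v)\ne\emptyset$ for every edge $uv$. The \emph{cluster} with \emph{leader} $w$ is $C_w=\{v:w\in\Lambda(v)\}$.
\end{definition}

Every edge lies inside a cluster, and $\sum_w|C_w|\le Kn$. The following theorem needs no bound on the degree.

\begin{theorem}\label{thm:cover}
In a $T$-free graph, a cover of radius $2t$ and overlap $K=(\log n)^{O(t^2)}$ can be computed w.h.p.\ in $O(t)$ rounds, in each of which every vertex sends $\TO(1)$ bits to each neighbor.
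\end{theorem}

The algorithm has stages $0,\dots,2t-1$, and ``time $i$'' is the moment before stage $i$. It maintains label sets $\Lambda_i(v)$, starting from $\Lambda_0(v)=\{v\}$. An edge is \emph{open} at time $i$ if its endpoints have disjoint sets $\Lambda_i$. For $Y\subseteq V$, let $N_i(v,Y)$ be the set of vertices of $Y$ joined to $v$ by an edge that is open at time $i$. Its \emph{class} is
\[
\cl_i(v,Y)=\lceil\log(1+|N_i(v,Y)|)\rceil .
\]
So a set of class $h\ge1$ has at least $2^{h-1}$ and fewer than $2^h$ elements.

The algorithm also maintains \emph{tasks}. A task is a pair $\{P,Q\}$ of equal or disjoint vertex sets. We call $Q$ a \emph{target} of every vertex of $P$, and $P$ a target of every vertex of $Q$. Initially the only task is $\{V,V\}$.

\begin{algbox}{Algorithm 1. \textsf{Cover}, stage $i$}
\begin{enumerate}
\item For $h=1,\dots,\lceil\log n\rceil$, each vertex joins $R_{i,h}$ independently with probability $\min\{1,4t\gamma/2^h\}$.
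\item Each vertex $v$ forms $\Lambda_{i+1}(v)$ from $\Lambda_i(v)$ as follows. For every target $Y$ of $v$ with $h=\cl_i(v,Y)\ge1$, it adds $\Lambda_i(y)$ for all $y\in N_i(v,Y)\cap R_{i,h}$.
\item For each task $\{P,Q\}$, split $P$ according to $\cl_i(\cdot,Q)$ and $Q$ according to $\cl_i(\cdot,P)$. If $P=Q$, replace the task by $\{P',P'\}$ for all parts $P'$. Otherwise replace it by $\{P',Q'\}$ for all parts $P'$ of $P$ and $Q'$ of $Q$.
\end{enumerate}
\end{algbox}

After the first $t$ stages, the tasks are the pairs $\{X,X\}$, where $X$ ranges over a partition $\mathcal X$ of $V$. At this point we replace them by the tasks $\{X,X'\}$ for all distinct $X,X'\in\mathcal X$, and run the remaining $t$ stages.

There are never more than $(\log n+2)^{4t}$ tasks. Each set in a task can be named by the classes that led to it, so a vertex can tell its neighbors which sets it belongs to. By a Chernoff bound, w.h.p.\ each vertex selects $O(\gamma)$ vertices $y$ per target in Step~2. Hence a stage multiplies the largest size of a label set by $(\log n)^{O(t)}$, and increases the radius by at most one. It remains to show that no edge is open at time $2t$.

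\begin{claim}\label{cl:few}
W.h.p., the following holds for every stage $i$, all vertices $p,z$ with $\Lambda_{i+1}(p)\cap\Lambda_{i+1}(z)=\emptyset$, and every target $Y$ of $p$ for which $N=N_i(p,Y)$ is nonempty.
\begin{enumerate}
\item[(a)] Fewer than $|N|/(2t)$ vertices $y\in N$ have $\Lambda_i(y)\cap\Lambda_i(z)\ne\emptyset$.
\item[(b)] If $Y$ is also a target of $z$ and $\cl_i(z,Y)=\cl_i(p,Y)$, then $|N\cap N_i(z,Y)|<|N|/(2t)$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $h=\cl_i(p,Y)$. The sets counted in (a) and (b) are determined before stage $i$. If one of them has at least $|N|/(2t)\ge2^h/(4t)$ elements, then it contains some $y\in R_{i,h}$, except with probability $e^{-\gamma}$. In case (a), $p$ then adopts a label of $z$. In case (b), both $p$ and $z$ adopt the label $y$. Either way $\Lambda_{i+1}(p)$ and $\Lambda_{i+1}(z)$ intersect. A union bound over $i,p,z,Y$ completes the proof.
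\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Assume the conclusion of Claim~\ref{cl:few}. We run the same argument twice.
\begin{itemize}
\item With $\ell=t$, we show that no edge inside a part of $\mathcal X$ is open at time $\ell$.
\item With $\ell=2t$, we show that no edge between two parts of $\mathcal X$ is open at time $\ell$.
\end{itemize}
Suppose that $uv$ is a counterexample. For $\ell-t<i\le\ell$, let $\{P_i,Q_i\}$ be the task at time $i$ with $u\in P_i$ and $v\in Q_i$. In the first run we use the tasks before their replacement, so $P_i=Q_i$. In the second run, all the $P_i$ lie in one part of $\mathcal X$ and all the $Q_i$ in another. In both runs the sets shrink as $i$ grows.

Order the vertices of $T$ as $x_1,\dots,x_t$ so that each one except $x_1$ has exactly one earlier neighbor. Color $T$ properly with the colors $P$ and $Q$, giving $x_1$ the color $P$. For $j=2,\dots,t$ we find images $v_1,\dots,v_j$ of $x_1,\dots,x_j$ such that, with $i=\ell-j+2$:
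\begin{enumerate}
\item[(i)] they form an induced copy of $T[x_1,\dots,x_j]$;
\item[(ii)] each lies in $P_i$ or in $Q_i$, according to its color;
\item[(iii)] their label sets $\Lambda_i$ are pairwise disjoint.
\end{enumerate}
For $j=2$, take $v_1=u$ and $v_2=v$.

Given such images for some $j<t$, let $p$ be the image of the earlier neighbor of $x_{j+1}$. By symmetry, assume that its color is $P$. Put $Y=Q_{i-1}$ and $N=N_{i-1}(p,Y)$. The set $N$ is nonempty, since it contains the neighbors of $p$ among $v_1,\dots,v_j$.

For every image $z\ne p$, discard from $N$ the vertices whose set $\Lambda_{i-1}$ meets $\Lambda_{i-1}(z)$. If $z\in P_i$, also discard the vertices of $N_{i-1}(z,Y)$. Such a $z$ has $Y$ as a target and has the same class as $p$, by the definition of $P_i$. By (iii) and Claim~\ref{cl:few} for stage $i-1$, fewer than $2(j-1)|N|/(2t)<|N|$ vertices are discarded. Let $v_{j+1}=y$ be a remaining one.

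The set $\Lambda_{i-1}(y)$ is disjoint from $\Lambda_{i-1}(z)$ for every image $z$. For $z=p$ this is because the edge $py$ is open. So $y$ is a new vertex, and (ii) and (iii) hold at time $i-1$.

For (i), suppose that $y$ is adjacent to an image $z\ne p$. Then $yz$ is open at time $i-1$. If $z\in P_i$, then $y$ would have been discarded. Otherwise we are in the second run and $z\in Q_i$. Then $y$ and $z$ lie in the same part of $\mathcal X$ and $i-1\ge t$, which contradicts the first run.

For $j=t$ we obtain an induced copy of $T$, a contradiction.
\end{proof}

\subsection{Computing Inside Clusters}

We fix such a cover for the rest of the algorithm. A cluster has at most $\Delta^{2t+1}$ vertices, and $\Delta^{2t+2}\le n^{0.3}$. So in $O(1)$ rounds every leader $w$ can learn $G[C_w]$, along with $\TO(1)$ words about each of its vertices and edges, and reply with as much information. In particular, $\TO(1)$ instances of any such computation can run in parallel. Here is a first application.

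\begin{lemma}\label{lem:delete}
Let $R$ be an induced subgraph of $G$ with positive vertex weights $\omega$, and let $D\ge0$. In $O(1)$ rounds one can compute a set $Z$ such that $\Delta(R-Z)\le KD$, and $\omega(Z)\le K\omega(Z^*)$ for every set $Z^*$ with $\Delta(R-Z^*)\le D$.
\end{lemma}
\begin{proof}
Each leader $w$ picks a set of minimum weight whose removal leaves maximum degree at most $D$ in the subgraph of $R$ induced by $C_w$. This weight is at most $\omega(Z^*\cap C_w)$. Let $Z$ be the union of these sets. A vertex outside $Z$ is in at most $K$ clusters, these clusters contain all its edges, and each of them contains at most $D$ of its edges in $R-Z$.
\end{proof}

\section{Sparsification via Induced Matchings}\label{sec:sparse}

A matching is \emph{induced} if no other edge of the graph joins two of its vertices.

\begin{theorem}\label{thm:rs}
Let $0<\rho\le1$. If a $T$-free graph on $N\ge1$ vertices has $m$ edge-disjoint induced matchings with at least $\rho mN$ edges in total, then $m<(4/\rho)^{2^t}$.
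\end{theorem}
\begin{proof}
Suppose that $m\ge(4/\rho)^{2^t}$, and give each matching its own color. Put $\sigma_i=2(\rho/4)^{2^i}$. Then $\sigma_{i+1}=\sigma_i^2/2$, and $\sigma_im\ge1$ for $i\le t$. Call a pair $(L,R)$ of disjoint vertex sets \emph{$i$-rich} if at least $\sigma_imN$ colored edges run between them. A random bipartition shows that there is a $0$-rich pair.

\paragraph{Restricting a rich pair.}
Let $(L,R)$ be $i$-rich with $i<t$. We claim that there is an $(i+1)$-rich pair $(L',R')$ with $L'\subseteq L$ and $R'\subseteq R$ such that $R'$ is independent, and
\begin{equation}\label{eq:private}
\text{every $v\in R'$ has a neighbor in $L\setminus L'$ that has no other neighbor in $R'$.}
\end{equation}
For a color $x$, let $L_x\subseteq L$ and $R_x\subseteq R$ be the endpoints of the edges of color $x$ between $L$ and $R$. Let $e(\cdot,\cdot)$ count colored edges. A vertex $v\in R$ belongs to exactly $e(L,v)$ of the sets $R_x$. By Cauchy--Schwarz,
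\[
\sum_x e(L,R_x)=\sum_{v\in R}e(L,v)^2\ge\sigma_i^2m^2N .
\]
Choose $x$ with $e(L,R_x)\ge\sigma_i^2mN$, and put $R'=R_x$ and $L'=L\setminus L_x$. As the matching is induced, $R'$ is independent, \eqref{eq:private} holds, and $e(L_x,R_x)\le N$. Hence $e(L',R')\ge\sigma_i^2mN-N\ge\sigma_{i+1}mN$, as claimed.

\paragraph{Growing the tree.}
Restricting once on each side gives a $2$-rich pair of independent sets. We show the following by induction on $j=2,\dots,t$. If $i\le t-j+2$, then every $i$-rich pair $(L,R)$ of independent sets contains an induced copy of every $j$-vertex tree, with its two color classes placed on the sides in either prescribed way.

For $j=2$, any edge between $L$ and $R$ will do. For $j>2$, remove a leaf from the tree. By symmetry, assume that its neighbor is to be placed in $R$. Restrict $(L,R)$ to $(L',R')$ and embed the smaller tree there. Then add the leaf using \eqref{eq:private}. The new vertex has the right neighbor in $R'$ and no other, and it has no neighbor in $L'$ because $L$ is independent.

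Taking $j=t$ and $i=2$ gives an induced copy of $T$, a contradiction.
\end{proof}

\subsection{From Induced Matchings to Sparsifiers}

\begin{definition}
A subgraph $H$ of an $N$-vertex graph $\Gamma$ is a \emph{$(d,\rho)$-sparsifier} of $\Gamma$ if, for every set $U$ with $\Delta(\Gamma[U])\le d$, at most $\rho dN$ edges of $\Gamma[U]$ are outside $H$.
\end{definition}

\begin{lemma}\label{lem:exist}
For $d\ge1$ and $0<\rho\le1$, every $T$-free graph $\Gamma$ on $N$ vertices has a $(d,\rho)$-sparsifier with at most $\frac12dN(32/\rho)^{2^t}$ edges.
\end{lemma}
\begin{proof}
Start with no edges in $H$. As long as some set $U$ violates the definition, add $\Gamma[U]$ to $H$. This adds at most $dN/2$ edges. Let $U_1,\dots,U_m$ be the sets used, and let $E_x$ be the set of new edges contributed by $U_x$. The sets $E_x$ are disjoint and $|E_x|>\rho dN$. We may assume that $m\ge1$.

Sample a set $S$ of vertices, each with probability $q=1/(4d)$. Let $M_x$ consist of the edges of $E_x$ that are connected components of $\Gamma[U_x\cap S]$. The $M_x$ are edge-disjoint induced matchings of $\Gamma[S]$. An edge of $E_x$ belongs to $M_x$ with probability at least $q^2(1-2dq)=q^2/2$. Therefore
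\[
\E\sum_x|M_x|>m\rho dN\cdot\frac{q^2}2=\frac\rho8\,m\,\E|S| .
\]
So $\sum_x|M_x|>(\rho/8)m|S|$ for some $S$, and Theorem~\ref{thm:rs} gives $m<(32/\rho)^{2^t}$.
\end{proof}

\begin{lemma}\label{lem:family}
Let $G'$ be a $T$-free spanning subgraph of $G$, each of whose edges is known to its endpoints. In $O(1)$ rounds one can compute subgraphs $H(d,k)$ of $G'$, for all powers of two $d\le\Delta$ and all $0\le k\le\kappa$, such that:
\begin{enumerate}
\item[(i)] $H(d,k)$ is a $(d,1/\lambda_k)$-sparsifier of $G'$;
\item[(ii)] $\Delta(H(d,k))\le d\lambda_k^b$;
\item[(iii)] $H(d',k')\subseteq H(d,k)$ whenever $d'\le d$ and $k'\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $d$ and $k$. Each leader $w$ applies Lemma~\ref{lem:exist} to $G'[C_w]$ with $\rho=1/(2K\lambda_k)$. The clusters contain all edges and have total size at most $Kn$. So the union of the resulting graphs is a $(d,1/(2\lambda_k))$-sparsifier of $G'$, and its number of edges is at most
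\[
\tfrac12dnK(64K\lambda_k)^{2^t}\le\tfrac14dn\lambda_k^{b-2}.
\]
At most $n/(2\lambda_k)$ vertices have degree above $d\lambda_k^{b-1}$ in this union. Delete all their edges. If $\Delta(G'[U])\le d$, this removes at most $dn/(2\lambda_k)$ edges of $G'[U]$, so (i) holds. Finally, let $H(d,k)$ be the union of the graphs so obtained over all $d'\le d$ and $k'\le k$. Its degree is at most $4d\lambda_k^{b-1}\le d\lambda_k^b$.
\end{proof}

\section{Leveraging Sparsifiers to Run All Phases at Once}\label{sec:alg}

\begin{definition}
An induced subgraph $R$ of $G$ is \emph{thin} if for every $0\le k<\kappa$ there is a set $Z_k^*$ with $|Z_k^*|\le n/\lambda_k^{1/3}$ and $\Delta(R-Z_k^*)\le D_k$.
\end{definition}

Theorem~\ref{thm:main} follows from three lemmas. They are proved in the subsections below, under the standing assumptions that $G$ is $T$-free, has maximum degree at most $\Delta$, and comes with the cover of Section~\ref{sec:cover}.

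\begin{lemma}\label{lem:mis}
There is an $O(1)$-round algorithm that computes an independent set whose residual graph is thin with probability $1-o(1)$. Moreover, $\gamma$ independent trials can run in parallel in $O(1)$ rounds.
\end{lemma}

\begin{lemma}\label{lem:mm}
There is an $O(1)$-round algorithm that computes a matching whose residual graph is thin with probability $1-o(1)$. Moreover, $\gamma$ independent trials can run in parallel in $O(1)$ rounds.
\end{lemma}

\begin{lemma}\label{lem:finish}
Let $R$ be an induced subgraph of $G$. Suppose that for every $0\le k<\kappa$ we are given a set $Z_k$ with $|Z_k|\le n/\lambda_k^{1/4}$ and $\Delta(R-Z_k)\le KD_k$. Then an MIS (an MM) of $R$ can be computed in $O(a^3)$ rounds, w.h.p.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Reduce the degree as in Section~\ref{sec:scales}, and compute the cover of Theorem~\ref{thm:cover}. Run $\gamma$ trials of Lemma~\ref{lem:mis} (Lemma~\ref{lem:mm}). W.h.p.\ one of the residual graphs is thin.

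For each trial and each $k$, apply Lemma~\ref{lem:delete} to the residual graph, with unit weights and $D=D_k$. This gives a set $Z_k$, whose size is counted by a designated processor. For a thin residual graph, $|Z_k|\le Kn/\lambda_k^{1/3}\le n/\lambda_k^{1/4}$ for all $k$. Choose a trial in which all these bounds hold, and complete its solution by Lemma~\ref{lem:finish}. The total number of rounds is $O(t+a^3)=2^{O(t)}$.
\end{proof}

\subsection{Maximal Independent Set}

Let $H(d,k)$ be the graphs of Lemma~\ref{lem:family} for $G'=G$. The algorithm simulates steps $j=1,\dots,J$, each of which halves the degree. Put $d_j=\Delta/2^{j-1}$, and let $J\le\log n$ be the last index with $d_J>D_0$. Step $j$ belongs to \emph{epoch} $k(j)$, defined by
\[
D_{k(j)}<d_j\le D_{k(j)+1}.
\]
So the epochs occur in the order $\kappa-1,\dots,0$. For $i\le j$, let
\[
H_{i,j}=H\big(d_i,\min\{k(i),k(j)+1\}\big),\qquad H_j=H_{j,j}=H(d_j,k(j)).
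\]
Step $j$ runs on $H_j$, and it uses $H_{i,j}$ to replay step $i$. Note that $H_{i,j}\subseteq H_i$, with equality unless $k(i)\ge k(j)+2$.

\begin{algbox}{Algorithm 2. \textsf{AllPhasesMIS}}
\begin{enumerate}
\item For each $j$, every vertex joins $S_j$ independently with probability $p_j=\gamma/d_j$.
\item A coordinator collects the sets $S_j$ and, for all $i\le j$, the edges of $H_{i,j}$ between $S_i$ and $S_j$. If more than $n$ edges would be sent, the trial returns the empty set.
\item For $j=1,\dots,J$, the coordinator computes the LFMIS $I_j$ of $H_j[S_j\cap W_j]$, where
\[
W_j=V\setminus\bigcup_{i<j}N_{H_{i,j}}[I_i].
\]
It informs the members of $I=\bigcup_jI_j$.
\item Give each $v\in I_j$ the weight $\omega(v)=d_j\lambda_{k(j)}^{1/2}$. Apply Lemma~\ref{lem:delete} to $G[I]$ with $D=0$, obtaining a set $B^*$. Return $I^*=I\setminus B^*$.
\end{enumerate}
\end{algbox}

The sets $I_j$ are disjoint, and $I^*$ is independent by construction. The coordinator does not know all of $W_j$, but the edges it receives determine $S_j\cap W_j$. For a pair $i\le j$ with $k=k(j)$, the expected number of edges sent is at most
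\[
n\,d_i\lambda_{k+1}^b\,p_ip_j\le\gamma^2n\,\frac{\lambda_{k+1}^b}{D_k}=\frac{\gamma^2n}{\lambda_{k+1}} .
\]
Summing over the pairs gives $o(n)$. Hence the limit in Step~2, which is checked by first sending counts, is exceeded with probability $o(1)$. We ignore it from now on. Parallel trials use different coordinators.

We think of $W_j$ as the vertices \emph{believed} to be alive. For the analysis only, we define sets of \emph{truly} alive vertices by $U_1=V$ and
\[
U_{j+1}=U_j\setminus\big(N_G[I_j\cap U_j]\cup N_{H_j}[I_j]\big).
\]
Since $H_{i,j}\subseteq H_i$, we have $U_j\subseteq W_j$. Both sets are determined by $S_1,\dots,S_{j-1}$. Put $d_{J+1}=D_0$.

\begin{claim}\label{cl:deg}
W.h.p., $\Delta(G[U_j])\le d_j$ for all $j\le J+1$, and $\Delta(H_j[W_j])\le d_j$ for every step $j$ that is not the first of its epoch.
\end{claim}
\begin{proof}
The first bound is clear for $j=1$. Condition on $S_1,\dots,S_{j-1}$, and apply Lemma~\ref{lem:greedy} to $H_j[W_j]$ with $s=d_j/2$. Each application fails with probability at most $e^{-\gamma/2}$.

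For a vertex $v$, first let $A$ be the set of its $G$-neighbors in $U_j$. If $v\in U_{j+1}$, then $A\cap I_j=\emptyset$. So $v$ has fewer than $d_j/2$ neighbors in $U_{j+1}$.

Next, let $A$ be the set of its $H_j$-neighbors in $W_j$. If $k(j+1)=k(j)$, then $W_{j+1}=W_j\setminus N_{H_j}[I_j]$ and $H_{j+1}\subseteq H_j$. If also $v\in W_{j+1}$, then $A\cap I_j=\emptyset$, which gives the second bound for step $j+1$.
\end{proof}

In the expectations below, a quantity attached to step $j$ is set to zero if one of the bounds of Claim~\ref{cl:deg} fails at an index up to $j$. This event is determined by $S_1,\dots,S_{j-1}$, so $S_j$ remains independent of it.

Let $\Phi_j$ be the set of vertices of $U_j$ with an $H_j$-neighbor in $I_j\setminus U_j$. These are eliminated by a vertex that was wrongly believed to be alive. By definition,
\begin{equation}\label{eq:leave}
U_j\setminus U_{j+1}\subseteq N_G[I_j\cap U_j]\cup\Phi_j .
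\end{equation}

\begin{claim}\label{cl:errors}
Let $k=k(j)$ and $\xi=J(2\gamma+1)$. Then:
\begin{enumerate}
\item[(a)] $\E|W_j\setminus U_j|\le\xi n/\lambda_k$, and $\E|W_j\setminus U_j|\le\xi n/\lambda_{k+1}$ if $j$ is the first step of its epoch;
\item[(b)] $\E|\Phi_j|\le n/\lambda_k^{1/2}$.
\end{enumerate}
\end{claim}
\begin{proof}
We use induction on $j$. A vertex $v\in W_j\setminus U_j$ belongs to $U_i\setminus U_{i+1}$ for some $i<j$, but not to $N_{H_{i,j}}[I_i]$. By \eqref{eq:leave}, there are two cases.

In the first case, $v$ is joined to a vertex of $S_i$ by an edge of $G[U_i]$ that is missing from $H_{i,j}$. Put $h=\min\{k(i),k+1\}$. By the sparsifier property, there are at most $d_in/\lambda_h$ such edges. So this case accounts for at most $2p_id_in/\lambda_h=2\gamma n/\lambda_h$ vertices in expectation. Here $h\ge k$, and $h=k+1$ if $j$ is the first step of its epoch.

In the second case, $v\in\Phi_i$. Then $H_{i,j}\ne H_i$, so $k(i)\ge k+2$. By induction, this accounts for at most $n/\lambda_{k+2}^{1/2}\le n/\lambda_{k+1}$ vertices in expectation. Summing over $i$ proves (a).

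For (b), note that $I_j\setminus U_j\subseteq S_j\cap(W_j\setminus U_j)$. If $j$ is not the first step of its epoch, each such vertex has at most $d_j$ neighbors in $H_j[W_j]$. Hence $\E|\Phi_j|\le p_jd_j\cdot\xi n/\lambda_k$. If $j$ is the first step, we use Lemma~\ref{lem:family}(ii) and the stronger bound in (a), and get
\[
\E|\Phi_j|\le p_jd_j\lambda_k^b\cdot\xi n/\lambda_{k+1}.
\]
Both bounds equal $\gamma\xi n/\lambda_k$, which is at most $n/\lambda_k^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mis}]
We first bound the weight lost in Step~4. Let $B_j$ consist of $I_j\setminus U_j$ and of the vertices of $I_j\cap U_j$ that have a $G$-neighbor in $I_j\cap U_j$. Put $B=\bigcup_jB_j$. The set $I\setminus B$ is independent in $G$, because the neighbors of $I_i\cap U_i$ belong to no later $U_j$. Therefore $\omega(B^*)\le K\omega(B)$.

An edge inside $I_j\cap U_j$ is an edge of $G[U_j]$ that is missing from $H_j$ and has both endpoints in $S_j$. With $k=k(j)$, this gives
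\[
\E|B_j|\le p_j\frac{\xi n}{\lambda_k}+2p_j^2\frac{d_jn}{\lambda_k}=\TO\Big(\frac n{d_j\lambda_k}\Big).
\]
Hence $\E\,\omega(B)=\TO(n/\lambda_0^{1/2})\le n/K$. By Markov's inequality, $\omega(B^*)\le n\log n$ with probability $1-o(1)$.

Now let $R=G-N_G[I^*]$, fix $k$, and let $j$ be the last step of epoch $k$. Then $\Delta(G[U_{j+1}])\le d_{j+1}=D_k$, so we take $Z_k^*=V(R)\setminus U_{j+1}$. A vertex $v\in Z_k^*$ lies in $U_i\setminus U_{i+1}$ for some $i\le j$, where $k(i)\ge k$. By \eqref{eq:leave}, either $v\in\Phi_i$, or $v\in N_G[u]\cap U_i$ for some $u\in I_i\cap U_i$. In the latter case $u\in B^*$, since $v$ is in $R$. Each such $u$ accounts for at most $d_i+1\le2\omega(u)/\lambda_k^{1/2}$ vertices. Thus
\[
|Z_k^*|\le\sum_{i\le j}|\Phi_i|+\frac{2\omega(B^*)}{\lambda_k^{1/2}} .
\]
The sum has expectation at most $Jn/\lambda_k^{1/2}$. By Markov's inequality and a union bound over $k$, with probability $1-o(1)$ we have $|Z_k^*|\le n/\lambda_k^{1/3}$ for all $k$.
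\end{proof}

\subsection{Maximal Matching}

Each vertex draws a uniformly random string of $\log\lambda_\kappa$ bits. For $0\le k<\kappa$, the first $\log\lambda_{k+1}$ bits split $V$ into $\lambda_{k+1}$ \emph{groups of level $k$}. These partitions get coarser as $k$ decreases. Let $G_k$ consist of the edges inside groups of level $k$. It is a disjoint union of induced subgraphs of $G$, and $T$ is connected, so $G_k$ is $T$-free.

For every level $i$ and every power of two $d\le\Delta$, let $E_{i,d}$ contain each edge of $G$ independently with probability $\min\{1,\gamma/d\}$. The \emph{block} $(i,d)$ lists the edges of $E_{i,d}\cap G_i$ in a fixed order. The list $\mathcal L$ consists of all blocks, by decreasing $i$ and then by decreasing $d$.

The \emph{ideal run} is the greedy matching algorithm on $\mathcal L$. Let $M_k$ be the set of edges that it picks in the blocks of level $k$, and let $A_k$ be the set of vertices still unmatched after those blocks. The block $(k,1)$ contains all of $G_k$, so $A_k$ is independent in $G_k$. The algorithm approximates the ideal run separately for each level.

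\begin{algbox}{Algorithm 3. \textsf{AllPhasesMM}}
\begin{enumerate}
\item Draw the strings. For each level $i$, apply Lemma~\ref{lem:family} to $G_i$, obtaining graphs $H^i(d,k)$. Then draw the sets $E_{i,d}$.
\item For each $k$, let $\mathcal L_k$ be the sublist of $\mathcal L$ that keeps, from each block $(i,d)$ with $i\ge k$, only the edges of $H^i(d,k)$. Each group of level $k$ sends its part of $\mathcal L_k$ to a processor of its own, which runs the greedy algorithm on it.
\item Let $\tilde M_k$ be the set of edges that the run on $\mathcal L_k$ picks in the blocks of level $k$. Return the set $M^*$ consisting of, for every $k$, the edges of $\tilde M_k$ that meet no edge of any $\tilde M_{k'}$ with $k'>k$.
\end{enumerate}
\end{algbox}

Clearly $M^*$ is a matching. Every edge of $\mathcal L_k$ lies inside a group of level $k$, so the groups together perform exactly the greedy run on $\mathcal L_k$.

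By Chernoff bounds, w.h.p.\ each group of level $k$ has at most $2n/\lambda_{k+1}$ vertices, and each vertex has $O(\gamma\lambda_k^b)$ edges in each block of $\mathcal L_k$. So the processor of a group receives $\TO(n/\lambda_k)=o(n)$ words. There are at most $\Delta$ groups in total, so $\gamma$ trials can use distinct processors. Each vertex sends $\TO(\Delta)$ words. If a load bound fails, the trial returns the empty matching.

We need the following standard stability property.

\begin{claim}\label{cl:stable}
Let $X$ and $X'$ be the current sets of matched vertices in two greedy runs. If both runs process the same edge, then $|X\triangle X'|$ does not increase.
\end{claim}
\begin{proof}
Nothing changes if both runs or neither run picks the edge. If only the first run picks it, then one endpoint was in $X'\setminus X$ and leaves the symmetric difference. The other endpoint increases its size by at most one.
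\end{proof}

The next claim says that the simulation is accurate.

\begin{claim}\label{cl:sim}
The set $\mathrm{Err}_k=V(\tilde M_k)\triangle V(M_k)$ has expected size $\TO(n/\lambda_k)$.
\end{claim}
\begin{proof}
Condition on the strings. Let $U$ be the set of vertices left unmatched by the ideal run just before the block $(i,d)$, where $i\ge k$. Then $\Delta(G_i[U])\le d$, except with probability $ne^{-\gamma/2}$. For $d=\Delta$ this is trivial. For smaller $d$, apply Lemma~\ref{lem:greedy} to the line graph of the unmatched part of $G_i$ in the block $(i,2d)$, with $s=d$ and with $A$ the set of edges at a given vertex.

If this degree bound holds, at most $dn/\lambda_k$ edges of $G_i[U]$ are outside $H^i(d,k)$. The set $E_{i,d}$ is independent of $U$ and of $H^i(d,k)$. So, in expectation, the ideal run picks at most $\gamma n/\lambda_k$ edges of this block that are omitted from $\mathcal L_k$. Let $\delta_k$ be the total number of omitted entries that it picks in levels $i\ge k$. Summing over the blocks, $\E\delta_k=\TO(n/\lambda_k)$.

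Compare the ideal run with the run on $\mathcal L_k$. A common entry does not increase the difference between their matched sets, by Claim~\ref{cl:stable}. An omitted entry increases it by at most two, and only if the ideal run picks it. So the difference is at most $2\delta_k$ both before and after level $k$, and $|\mathrm{Err}_k|\le4\delta_k$.
\end{proof}

We now show that the ideal run reduces degrees in $G$, and not just inside groups.

\begin{claim}\label{cl:ideal}
For every $k$ there is a random set $Z\subseteq A_k$ with $\E|Z|\le2n/\lambda_k$ and $\Delta(G[A_k\setminus Z])\le D_k$.
\end{claim}
\begin{proof}
Fix all the sets $E_{i,d}$, so that only the strings are random. Write $\lambda=\lambda_k$, $g=\lambda^a$ and $D=D_k=\lambda^{a^2}$. Let $\pi(v)=\Pr[v\in A_k]$, and let $Y_v$ indicate that $v$ lies both in $A_k$ and in the first of the $g$ groups of level $k$. Adding the same string modulo two to all strings changes neither their distribution nor any $G_i$, and these maps permute the groups transitively. Hence $\E Y_v=\pi(v)/g$.

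Let $L=\{v:\pi(v)\ge1/\lambda\}$. Let $\Gamma$ be an edge-maximal subgraph of $G[L]$ with $\Delta(\Gamma)\le D$, and let $Q$ be the set of vertices of degree exactly $D$ in $\Gamma$. By maximality, $G[L\setminus Q]\subseteq\Gamma$. So we take $Z=(A_k\setminus L)\cup(A_k\cap Q)$. Since $\E|A_k\setminus L|\le n/\lambda$, it remains to bound $\sum_{v\in Q}\pi(v)$.

For $v\in Q$, let $f_v$ be the sum of $Y_u$ over the $\Gamma$-neighbors $u$ of $v$. Then $\E f_v\ge\mu:=D/(\lambda g)$. Since $A_k$ is independent in $G_k$, the event $Y_v=1$ implies $f_v=0$. By Chebyshev's inequality,
\[
\pi(v)=g\Pr[Y_v=1]\le g\Pr[f_v=0]\le g\Var(f_v)/\mu^2 .
\]

Consider resampling the string of one vertex $w$. The run in which $w$ is declared matched from the start does not depend on that string. By Claim~\ref{cl:stable}, its matched set differs in at most one vertex from that of the ideal run. So resampling changes $A_k$ in at most two vertices, and it changes at most three of the $Y_u$. Each $f_v$ then changes by at most $3$, and the changes have total absolute value at most $3D$. The sum of their squares is thus at most $9D$. By the Efron--Stein inequality, $\sum_{v\in Q}\Var(f_v)\le 9nD/2$. As $a\ge8$,
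\[
\sum_{v\in Q}\pi(v)\le\frac{9gnD}{2\mu^2}=\frac92\,n\lambda^{3a+2-a^2}\le\frac n\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mm}]
Fix $k$. Let $v$ be a vertex outside $A_k$ that $M^*$ leaves unmatched. Then $v\in V(M_i)$ for some $i\ge k$. Either $v\in\mathrm{Err}_i$, or the edge of $\tilde M_i$ at $v$ was dropped because it has an endpoint $x\in V(\tilde M_{i'})$ with $i'>i$. The sets $V(M_i)$ and $V(M_{i'})$ are disjoint, so in the latter case $x\in\mathrm{Err}_i\cup\mathrm{Err}_{i'}$. Each $x$ lies in at most one edge of each $\tilde M_i$. Hence the number of such vertices $v$ is at most $(2\kappa+1)\sum_{i\ge k}|\mathrm{Err}_i|$.

Let $Z_k^*$ consist of these vertices and the set $Z$ of Claim~\ref{cl:ideal}. Removing $Z_k^*$ from $G-V(M^*)$ leaves maximum degree at most $D_k$. By Claims~\ref{cl:sim} and~\ref{cl:ideal}, $\E|Z_k^*|=\TO(n/\lambda_k)$. Markov's inequality and a union bound over $k$ complete the proof.
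\end{proof}

\subsection{Proof of Lemma~\ref{lem:finish}}

The \emph{layer} of a vertex of $R$ is the largest $k$ for which it belongs to $Z_k$, or $-1$ if there is none. Layer $k\ge0$ has at most $n/\lambda_k^{1/4}$ vertices. Each of them has at most $KD_{k+1}\le\lambda_k^{a^3+1}$ neighbors in layers up to $k$. Indeed, for $k<\kappa-1$ these layers avoid $Z_{k+1}$, and for $k=\kappa-1$ we have $\Delta=D_\kappa$.

We lower the exponent for all layers together. An iteration has a parameter $\sigma$, initially $a^3+1$, and uses the probabilities $q_k=\min\{1,\lambda_k^{1/5-\sigma}\}$. After it, $\sigma$ decreases by $1/6$. The first iteration with $\sigma\le1/5$ is the last one, and there $q_k=1$. Call a vertex \emph{active} if it is still in the residual graph.

\paragraph{MIS.}
The invariant is that each active vertex of layer $k\ge0$ has at most $\lambda_k^\sigma$ active neighbors in layers $0,\dots,k$. Each active vertex of layer $k\ge0$ is sampled with probability $q_k$. A coordinator collects the subgraph induced by the sample and adds its LFMIS to the solution.

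Since $\lambda_k^{\sigma+1/4}\le\Delta^2\le n^{1/10}$, a Chernoff bound shows that w.h.p.\ at most $2q_kn/\lambda_k^{1/4}$ vertices of layer $k$ are sampled. Charge each collected edge to an endpoint of highest layer. The number of collected edges is then at most
\[
\sum_k\frac{2q_kn}{\lambda_k^{1/4}}\,\lambda_k^\sigma\le\sum_k\frac{2n}{\lambda_k^{1/20}}=o(n).
\]
If $\sigma>1/5$, then by Lemma~\ref{lem:greedy}, w.h.p.\ each vertex that stays active has at most $\gamma/q_{k'}$ active neighbors in each layer $k'\ge0$. Summing over $0\le k'\le k$ gives at most $\kappa\gamma\lambda_k^{\sigma-1/5}\le\lambda_k^{\sigma-1/6}$, which maintains the invariant. After the last iteration, only vertices of layer $-1$ are active.

\paragraph{MM.}
The invariant is that each active vertex $v$ of layer $k\ge0$ has at most $\lambda_k^\sigma$ active neighbors in layers $-1,\dots,k$. The vertex $v$ samples each of them with probability $q_k$ and sends its sample to a coordinator. W.h.p.\ the sample has size at most $2\lambda_k^{1/5}$, so again the coordinator receives $o(n)$ words. It scans the vertices, and matches each unmatched vertex to an unmatched member of its sample if there is one.

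The set of vertices that are unmatched when $v$ is scanned does not depend on the sample of $v$. So if $v$ stays unmatched and $\sigma>1/5$, then w.h.p.\ it has at most $\gamma/q_k\le\lambda_k^{\sigma-1/6}$ unmatched neighbors in layers up to $k$. In the last iteration it has none. After that, all edges of the residual graph lie inside layer $-1$.

\medskip
In both cases there are $O(a^3)$ iterations of $O(1)$ rounds each. Layer $-1$ avoids $Z_0$, so it induces maximum degree at most $KD_0=2^{O(\sqrt{\log n})}$. Lemma~\ref{lem:low} completes the solution.\qed

\section{Hard Graphs}\label{sec:hard}

We show that excluding a graph with a cycle gives neither good covers nor good sparsifiers.

\begin{theorem}\label{thm:hard}
Fix a graph $F$ that contains a cycle, and an integer $r\ge1$. There is a constant $\rho>0$ such that, for infinitely many $n$, some $n$-vertex $F$-free graph has the following properties.
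\begin{enumerate}
\item[(i)] It has $n^{\Omega(1/\log\log n)}$ edge-disjoint induced matchings, each of size at least $\rho n$.
\item[(ii)] Each of its $(1,\rho/2)$-sparsifiers has $n^{1+\Omega(1/\log\log n)}$ edges.
\item[(iii)] Each of its covers of radius $r$ has overlap $n^{\Omega(1/\log\log n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fischer et al.\ \cite{FLN02} showed that, for some constant $\rho_0>0$ and infinitely many $N$, there is an $N$-vertex graph with $N^{\Omega(1/\log\log N)}$ edge-disjoint induced matchings of size at least $\rho_0N$. Let $g=\max\{|V(F)|,2r+1\}$ and $s=N^g$. Replace each vertex of this graph by $s$ copies, and each edge by an independent, uniformly random perfect matching between the copies of its endpoints. An induced matching of size at least $\rho_0N$ becomes one of size at least $\rho_0Ns$.

The expected number of cycles of length at most $g$ is at most
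\[
\sum_{\ell\le g}\frac{(Ns)^\ell}{(s-g)^\ell}=O(N^g)=o(Ns).
\]
Fix an outcome with $o(Ns)$ such cycles, and delete a vertex from each. The resulting graph has $n=(1-o(1))N^{g+1}$ vertices and girth greater than $g$, so it is $F$-free. It satisfies (i) with $\rho=\rho_0/2$.

The vertex set of each of these matchings induces maximum degree one. So a $(1,\rho/2)$-sparsifier contains at least $\rho n/2$ edges of each matching, which proves (ii).

For (iii), take a cover of radius $r$ and overlap $K$, and join every vertex to each of its labels by a shortest path. These paths use at most $rKn$ edges. They connect the endpoints of any edge by a walk of length at most $2r$. As the girth exceeds $2r+1$, this walk contains the edge itself. Hence $rKn$ is at least the number of edges, which is $n^{1+\Omega(1/\log\log n)}$.
\end{proof}

If $F$ has a cycle, the $F$-free graphs include all graphs of girth greater than $|V(F)|$. Extending Theorem~\ref{thm:main} to any further $F$ would therefore require constant-round algorithms for all graphs whose girth exceeds some constant.

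\end{document}
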